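# Shifting Regret, Norms, and Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how good a path-length regret bound can be for online max-cut with $n$ vertices and $T\ge n$ rounds, when the reference cut undergoes $k<T$ single-vertex flips. The cuts may be embedded in any normed space of dimension polynomial in $n$, and any algorithm may be used. As in mirror descent analyses, the bound must hold on the convex hull of the embedded cuts. Up to logarithmic factors, the best such bound is

$$\sqrt{nT}+\min\big\{T^{3/4}k^{1/4},\ n^{1/7}T^{4/7}k^{3/7},\ n^{1/4}\sqrt{Tk}\big\}.$$

The last term in the minimum is the trace-norm bound of György and Szepesvári, and the other two are new. Against the cuts themselves the minimax regret is only $\tilde\Theta(\sqrt{T(n+k)})$. So measuring change by a norm loses a polynomial factor when $k\ge n$ and $T/k$ is a power of $n$.

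## 1. Introduction

A shifting regret bound compares a forecaster with a moving reference predictor and charges for the length of its path in some norm. Such bounds go back to Herbster & Warmuth (2001) and Zinkevich (2003), and Cesa-Bianchi et al. (2012) sharpened them on the simplex. György & Szepesvári (2016), cited below as GS, gave a common derivation in which the normed space, the regularizer and a "twisting" map can all be chosen freely. They obtained the first shifting bound for the matrix prediction problems of Hazan et al. (2012), of which online max-cut is the simplest.

The elementary change of a cut is that one vertex changes sides. This moves the cut matrix by about $\sqrt n$ in trace norm, so for $k$ flips the bound of GS is $\tilde O(\sqrt{nT}+n^{1/4}\sqrt{Tk})$. Exponential weighting of all sequences of cuts gives $\tilde O(\sqrt{T(n+k)})$. One may therefore suspect that the trace norm is the wrong choice, and that a better norm, perhaps on a larger space, would close the gap.

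The earlier results we know of do not decide this. The lower bound $\Omega(\sqrt{T(1+P)})$ for path length $P$ (Zhang et al., 2018) concerns the Euclidean norm. Lu & Zhang (2019) give data-dependent matrix bounds that count whole switches. Jacobsen & Orabona (2024) prove lower bounds for a family of quadratic measures of variation in unconstrained learning.

In this paper we show that no norm in polynomial dimension closes the gap, and we find the best one. Theorem 4 is a lower bound for every algorithm, embedding and norm, and it depends on the dimension only through its logarithm. Theorem 6 matches it up to logarithmic factors, using a norm that charges for drift row by row. The trace-norm bound is thus optimal among these bounds when $T/k\ge n^{3/2}$, and two other exponents take over for faster change. The obstruction is convexity: a bound on a convex set also covers mixtures of cuts, and mixtures have shortcuts in every low-dimensional norm.

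Our reduction from dimension to degree is inspired by the random restrictions of Chan et al. (2016). Its second-moment calculation is of the kind used in kernel lower bounds (see Kamath et al., 2020). Our algorithm follows Herbster et al. (2015; 2020a; 2020b) in combining matrix exponentiated gradient with a tree representation of time, and its guarantee for pure cuts is close to their work. The new part of the upper bound is an approximation result for drifting correlation matrices, Lemma 9.

## 2. Preliminaries

Throughout, $4\le n\le T$ and $0<P\le T$. The letters $c,C$ denote positive absolute constants, $\Lambda=\log(nT)$, and a tilde hides powers of $\Lambda$.

Let $K$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal. In round $t$ the forecaster chooses $W_t\in K$, possibly at random. It then observes a pair $i_t<j_t$ and a label $y_t\in\{\pm1\}$, and incurs the loss $\ell_t(W_t)=-y_tW_t(i_t,j_t)$. Its regret against $U_1^T\in K^T$ is
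$$\mathcal R(U_1^T)=\sum_{t=1}^T\big(\ell_t(W_t)-\ell_t(U_t)\big).$$
A cut $x\in\{\pm1\}^n$ predicts $xx^\top$. Two cuts are *neighbors* if they differ in one coordinate. For a signed measure $\mu$ and a function $f$ on the cube, $f(\mu)$ denotes $\sum_x\mu(x)f(x)$. A distribution $\mu$ predicts $U(\mu)=\mathbb E_\mu xx^\top$.

An *encoding* of dimension $d$ is a map $\Phi$ from $\{\pm1\}^n$ to a $d$-dimensional normed space such that $\|\Phi(x)-\Phi(x')\|\le1$ for all neighbors $x,x'$. This condition only fixes the unit of length. Let $V_\Phi(T,P)$ be the minimax expected regret against all sequences $U(\mu_1),\dots,U(\mu_T)$ with
$$\sum_{t=2}^T\|\Phi(\mu_t)-\Phi(\mu_{t-1})\|\le P .$$
When the longest flip has length one, $V_\Phi(T,k)$ is the best guarantee for $k$ flips that a bound in terms of this path length can give.

**Example 1.** (a) The *row norm* of a symmetric matrix is
$$\|\Delta\|_{\rm row}=\tfrac12\min\Big\{\sum_i a(i):\ a\ge0,\ |\Delta(i,j)|\le a(i)+a(j)\text{ for all }i,j\Big\}.$$
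With this norm, $x\mapsto xx^\top$ is an encoding of dimension at most $n^2$.

(b) Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\Phi_D=(\chi_S)_{1\le|S|\le D}$. Let the unit ball of $\|\cdot\|_D$ be the convex hull of the vectors $\Phi_D(x)-\Phi_D(x')$ over all neighbors. This gives an encoding of dimension at most $n^D$. The dual unit ball consists of the multilinear polynomials of degree at most $D$, without constant term, that change by at most one between neighbors.

Our rates are expressed through
$$g_n(\rho)=\min\{\rho^{1/4},\ n^{1/7}\rho^{3/7},\ n^{1/4}\rho^{1/2}\},\qquad 0<\rho\le1 .$$
The first term is smallest for $\rho\ge n^{-4/5}$, the third for $\rho\le n^{-3/2}$, and the second in between.

A sum of $r$ independent fair signs has expected absolute value at least $\sqrt{r/3}$. Querying $\lfloor n/2\rfloor$ disjoint pairs equally often with random labels therefore gives the standard bound
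$$V_\Phi(T,P)\ge c\sqrt{nT},\tag{1}$$
already against a fixed cut. Querying one pair in $k+1$ blocks similarly forces regret $c\sqrt{Tk}$ against cuts with $k<T$ flips.

## 3. A lower bound for every norm

The hard instance has a few *hubs* and many *followers*. Each follower has correlation about $\gamma$ with $\gamma^{-2}$ hubs, but only about $\gamma^2$ with other followers. In the row norm the large entries are charged to the few hubs, so a follower costs about $\gamma^2$. It earns an advantage of $\gamma$ in each of $\gamma^{-2}$ rounds, which gives $P/T\approx\gamma^4$.

We start with two lemmas that extend this accounting to polynomial encodings and then to all encodings.

**Lemma 2.** *Let $G$ be a centered Gaussian vector whose covariance $\Gamma$ has unit diagonal. Given $G$, draw independent signs $x_i$ with means $\sin G_i$, and let $\mu$ be the law of $x$. Then $\mathbb E_\mu x_ix_j=e^{-1}\sinh\Gamma_{ij}$ for $i\ne j$, and*
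$$\|\Phi_D(\mu)\|_D\le\frac D2\sum_i\gamma_i,\qquad\text{where }\gamma_1=0,\quad\gamma_i=\max_{j<i}|\Gamma_{ij}| .$$

*Proof.* The first claim follows from $2\sin G_i\sin G_j=\cos(G_i-G_j)-\cos(G_i+G_j)$.

Let $f$ belong to the dual unit ball. By multilinearity, $|\partial_if|\le1/2$ on the solid cube, and
$$f(\mu)=\mathbb Ef(\sin G)=\sum_i\mathbb E\big[\sin G_i\cdot\partial_if(\sin G_1,\dots,\sin G_{i-1},0,\dots,0)\big].$$
Fix $i$. For $j<i$ write $G_j=\Gamma_{ij}G_i+G'_j$, where $G'$ is independent of $G_i$, and condition on $G'$. The derivative above becomes a function $\psi(G_i)$. This function is bounded by $1/2$ on $\mathbb R$ and is a finite trigonometric sum with frequencies at most $D\gamma_i$.

Bernstein's inequality states that $\sup|\psi'|\le\omega\sup|\psi|$ for such a sum with frequencies at most $\omega$ (Boas, 1954, Chapter 11). Since $\mathbb E\sin G_i=0$,
$$\big|\mathbb E[\sin G_i\,\psi(G_i)]\big|=\big|\mathbb E[\sin G_i\,(\psi(G_i)-\psi(0))]\big|\le\tfrac12D\gamma_i\,\mathbb EG_i^2 .$$
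Summing over $i$ proves the lemma. $\square$

Let $\pi$ be the uniform distribution on $\{\pm1\}^n$. Given an injection $\iota:[n']\to[n]$, signs $s\in\{\pm1\}^{n'}$ and a distribution $\mu$ on $\{\pm1\}^{n'}$, define $\mu^{\iota,s}$ as follows. Draw $x\sim\mu$, put $s_ix_i$ in coordinate $\iota(i)$, and fill the other coordinates with fair signs. This operation extends linearly to signed measures.

**Lemma 3.** *Let $\Phi$ be an encoding of dimension $d$, let $D=\lceil\log_2(n^2d)\rceil$, and let $n'\le n/2$. For every distribution $\mu$ on $\{\pm1\}^{n'}$ and independent uniform $\iota,s$,*
$$\mathbb E\|\Phi(\mu^{\iota,s})-\Phi(\pi)\|\le1+3\|\Phi_D(\mu)\|_D .$$

*Proof.* Put $A=\|\Phi_D(\mu)\|_D$. There is a measure $\sigma=\sum\lambda_{x,x'}(\delta_x-\delta_{x'})$, summed over neighbors with nonnegative weights of total $A$, such that $\Phi_D(\sigma)=\Phi_D(\mu)$. Since $\Phi$ is an encoding, $\|\Phi(\sigma^{\iota,s})\|\le A$.

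Let $\xi=\mu-\pi'-\sigma$, where $\pi'$ is uniform on $\{\pm1\}^{n'}$. Then $\chi_S(\xi)=0$ for $|S|\le D$, and $|\chi_S(\xi)|\le1+2A$ for all $S$. For any $f$ of unit norm in $L^2(\pi)$, its Fourier expansion gives
$$f(\xi^{\iota,s})=\sum_{S\subseteq[n'],\,|S|>D}\hat f(\iota(S))\,\chi_S(s)\,\chi_S(\xi).$$
The characters $\chi_S(s)$ are orthonormal, and a fixed set of size $l$ lies in the range of $\iota$ with probability at most $2^{-l}$. Hence $\mathbb Ef(\xi^{\iota,s})^2\le(1+2A)^22^{-D}$.

As $\theta$ ranges over linear functionals, the functions $\theta(\Phi(\cdot)-\Phi(\pi))$ form a subspace of $L^2(\pi)$ of dimension at most $d$. Let $(f_l)$ be an orthonormal basis of it. If $\|\theta\|_*\le1$, the corresponding function is bounded by $n$. As $\xi$ has total mass zero, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\Phi(\xi^{\iota,s})\|\le n\,\mathbb E\Big(\sum_lf_l(\xi^{\iota,s})^2\Big)^{1/2}\le n(1+2A)\sqrt{d\,2^{-D}}\le1+2A .$$
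Adding the contribution of $\sigma$ finishes the proof. $\square$

### 3.1. Shifting regret

**Theorem 4.** *For $4\le n\le T$, $0<P\le T$ and every encoding $\Phi$ of dimension $d$,*
$$V_\Phi(T,P)\ge c\left(\sqrt{nT}+T\,g_n\Big(\frac{P}{T\log n\,\log(nd)}\Big)\right).$$

*Proof.* Fix positive integers $\nu,m,q,r$ with
$$q\le m,\qquad mq\le\nu\le n/4 .\tag{2}$$
The game is played in independent phases of $\nu mr$ rounds.

*The losses.* A phase has $\nu$ followers and $m$ groups of $q$ hubs, so it uses $n'=\nu+mq\le n/2$ vertices. Each follower is joined to one uniformly random hub in each group, independently. Draw $\iota,s$ as in Lemma 3.

For each edge $(a,j)$, query the pair $\{\iota(a),\iota(j)\}$ in $r$ rounds. Its labels are $s_as_j$ times $r$ fresh fair signs. Let $L_{aj}$ be the absolute value of the sum of these signs. Let $z_{aj}$ be the sign of the sum, with ties broken by a fair coin. Then the $z_{aj}$ are independent fair signs, independent of the $L_{aj}$.

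Rounds after the last full phase also receive fresh random labels. Every forecaster has expected loss zero.

*The comparator.* Give the hubs independent standard Gaussians $G_a$, and give follower $j$ the variable $G_j=m^{-1/2}\sum_{a\sim j}z_{aj}G_a$. Let $\mu$ be the distribution in Lemma 2, with the followers ordered first. Each hub has $\gamma_a\le m^{-1/2}$.

For distinct followers, $m\Gamma_{jj'}$ is a sum of $m$ independent terms. Each term equals $+1$ or $-1$ with probability $1/(2q)$ apiece, and is zero otherwise. With $\lambda=\sqrt{q/m}\le1$,
$$\mathbb Ee^{\pm\lambda m\Gamma_{jj'}}=\Big(1+\frac{\cosh\lambda-1}{q}\Big)^m\le e .$$
Bounding the maximum of these exponentials by their sum gives $\mathbb E\gamma_j\le\log(2e\nu)/\sqrt{mq}$. By Lemmas 2 and 3,
$$\mathbb E\|\Phi(\mu^{\iota,s})-\Phi(\pi)\|\le B:=C\log n\,\log(nd)\Big(q\sqrt m+\frac{\nu}{\sqrt{mq}}\Big).$$

Call the phase *good* if this distance is at most $2B$. This event has probability at least $1/2$ and is independent of the $L_{aj}$. In a good phase the comparator is $(1-\theta)\pi+\theta\mu^{\iota,s}$, where the constant $\theta\in(0,1]$ is chosen below. In all other rounds it is $\pi$, which has zero loss.

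The comparator's loss in a good phase is $-\theta e^{-1}\sinh(m^{-1/2})\sum_{(a,j)}L_{aj}$. If $T\ge\nu mr$, the full phases cover at least half of the rounds, so the expected regret is at least
$$c\,\theta\,T/\sqrt{mr}.\tag{3}$$
By the triangle inequality through $\Phi(\pi)$, the path length is always at most
$$\frac{4\theta BT}{\nu mr}=4C\theta\,T\log n\,\log(nd)\cdot\frac1r\Big(\frac{q}{\nu\sqrt m}+\frac1{m^{3/2}\sqrt q}\Big).\tag{4}$$

*The parameters.* Put $\rho=P/(T\log n\log(nd))$ and $\nu=\min\{n/4,\rho^{-5/4}\}$. For the moment allow real values, and choose
$$(m,q,r)=\begin{cases}\big(\nu^{-2/7}\rho^{-6/7},\ (\nu/m)^{2/3},\ 1\big)&\text{if }\rho\ge\nu^{-3/2},\\[2pt]\big(\nu,\ 1,\ \nu^{-3/2}/\rho\big)&\text{otherwise.}\end{cases}$$
In the first case $\nu^{2/5}\le m\le\nu$. In both cases all four parameters are at least one and satisfy (2). The factor after the dot in (4) equals $2\rho$, and
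$$(mr)^{-1/2}=g_\nu(\rho)\ge g_n(\rho)/2 .$$

Now round all four parameters down. This preserves (2), does not decrease $(mr)^{-1/2}$, and increases (4) by a factor of at most eight. So a small absolute constant $\theta$ makes (4) at most $P$.

If $T\ge\nu mr$, the theorem follows from (1) and (3). Otherwise $T/\sqrt{mr}\le\sqrt{nT}$, and (1) suffices. $\square$

**Example 5.** Consider any instance of Theorem 3 of GS with time-independent constants. Replacing the terms that do not involve movement by their maxima gives a bound $a+b\sum_t\|u_t-u_{t-1}\|$ for all sequences in a convex set of some dimension $d$.

To use it for max-cut, one maps the cuts into this set by some $\Phi$, and we scale the norm so that the longest flip has length one. One then supplies convex losses that equal $\ell_t(xx^\top)$ at $\Phi(x)$ and are at least $\ell_t(W_t)$ at the iterate. By Jensen's inequality the bound also holds against mixtures, so $a+bk\ge V_\Phi(T,k)$. Theorem 4 therefore applies whatever the regularizer and the twist.

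Suppose that $n\le k<T$ and $a+bk\le A\sqrt{Tk}$ with $A\ge1$. Solving Theorem 4 for $d$ gives
$$\log(nd)\ge\frac{c\,\min\{T/k,\ n^{1/3}(T/k)^{1/6},\ \sqrt n\}}{A^4\log n}\ge\frac{c\,\min\{T/k,\ n^{2/5}\}}{A^4\log n}.$$
For $T/k\ge n^{2/5}$ and $T$ polynomial in $n$, recovering the rate $\tilde O(\sqrt{Tk})$ in this way takes dimension $\exp(\tilde\Omega(n^{2/5}))$.

## 4. Matching bounds for prediction over correlation matrices

In this section we show that Theorem 4 is tight in polynomial dimension.

For comparison, Theorem 7 of GS, applied to $K$ with a tuned step size, gives regret $\tilde O\big(\sqrt{T(n+\sum_t\|U_t-U_{t-1}\|_{\rm tr})}\big)$. (The constant $N^*$ there should be the larger of the two logarithms in its definition. This affects only logarithmic factors.) A flip has trace norm $4\sqrt{n-1}$, so this bound corresponds to the third term of $g_n$.

**Theorem 6.** *Let $4\le n\le T$. There is a deterministic forecaster, depending only on $n$ and $T$, with the following guarantees for all $0<P\le T$. In each round it solves $O(\log T)$ convex programs of size polynomial in $n$ and $T$.*

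*(i) If $U_1^T\in K^T$ and $\sum_t\|U_t-U_{t-1}\|_{\rm row}\le P$, then*
$$\mathcal R(U_1^T)\le C\Lambda^{7/2}\big(\sqrt{nT}+Tg_n(P/T)\big).$$

*(ii) If $U_t=U(\mu_t)$ and $\sum_t\|\Phi_D(\mu_t)-\Phi_D(\mu_{t-1})\|_D\le P$, where $2\le D\le(T/P)^{1/3}$, then*
$$\mathcal R(U_1^T)\le C\Lambda^{7/2}\big(\sqrt{nT}+T^{3/4}(P/D)^{1/4}\big).$$

*(iii) If $U_t=x_tx_t^\top$ and the cuts $x_t$ undergo $k$ flips in total, then $\mathcal R(U_1^T)\le C\Lambda^{5/2}\sqrt{T(n+k)}$.*

Before the proof, we record what Theorems 4 and 6 give together.

**Corollary 7.** *Let $4\le n\le T$ and $0<P\le T$, and fix a constant $a\ge2$. Over all encodings of dimension at most $n^a$,*
$$\inf_\Phi V_\Phi(T,P)=\tilde\Theta\Big(\sqrt{nT}+\min\big\{T^{3/4}P^{1/4},\ n^{1/7}T^{4/7}P^{3/7},\ n^{1/4}\sqrt{TP}\big\}\Big),$$
*and the row norm attains this rate. If the integer $D$ satisfies $2\le D\le(T/P)^{1/3}$ and $DT/P\le n^{4/5}$, the infimum over encodings of dimension at most $n^D$ is $\tilde\Theta\big(\sqrt{nT}+T^{3/4}(P/D)^{1/4}\big)$.*

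*Proof.* Combine the two theorems with Example 1, using $g_n(\rho/L)\ge g_n(\rho)/\sqrt L$ for $L\ge1$. $\square$

### 4.1. Competing with slowly varying factors

We may assume that $T$ is a power of two. Otherwise we round it up and repeat the last comparator, since the regret bound of Lemma 8 holds for every initial segment of rounds.

Let $h=1+\log_2T$, let $\beta=72h^2$, and let $\mathcal D$ be the set of dyadic subintervals of $[1,T]$. Let $\mathcal P(t)\subseteq\mathcal D$ be the partition of $[1,t]$ into intervals of distinct lengths. It has at most $h$ members.

For a sequence $v$ in a Euclidean space, set $v(0)=0$ and
$$Q(v)=\max_{0=t_0<t_1<\dots<t_m\le T}\ \sum_{l=1}^m\|v(t_l)-v(t_{l-1})\|^2 .$$
Then $\sqrt Q$ is a norm, and $Q$ is subadditive under orthogonal direct sums. Also,
$$Q(v)\le2\max_t\|v(t)\|\sum_t\|v(t)-v(t-1)\| .\tag{5}$$
If $v$ takes constant values $v_1,v_2,\dots$ on disjoint intervals and vanishes elsewhere, then
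$$Q(v)\le4\sum_l\|v_l\|^2,\tag{6}$$
because each interval enters at most two nonzero increments.

For $J=[s,s']$ write $v[J]=v(s')-v(s-1)$. Then
$$v(t)=\sum_{J\in\mathcal P(t)}v[J],\qquad\sum_{J\in\mathcal D}\|v[J]\|^2\le hQ(v).\tag{7}$$

An *$(\varepsilon,\tau)$-factorization* of $U_1^T$ consists of vector sequences $p_i,q_i$ with $\|p_i(t)\|^2,\|q_i(t)\|^2\le\beta$, and scalar sequences $e_{ij}$, such that
$$|U_t(i,j)-\langle p_i(t),q_j(t)\rangle-e_{ij}(t)|\le\varepsilon\quad\text{for all $t$ and }i<j,$$
$$\sum_i\big(Q(p_i)+Q(q_i)\big)+\sum_{i<j}Q(e_{ij})\le\tau .$$

The forecaster learns the increments in (7) as one static object. Its variables are a positive semidefinite matrix $Z$ of size $N=2n|\mathcal D|$, indexed by $\{1,2\}\times[n]\times\mathcal D$, and a vector $w=(w_{ij,J})$.

Let $\varphi_{i,t}$ and $\psi_{i,t}$ be the indicator vectors of $\{1\}\times\{i\}\times\mathcal P(t)$ and $\{2\}\times\{i\}\times\mathcal P(t)$. The domain is given by the constraints $\varphi_{i,t}^\top Z\varphi_{i,t}\le\beta$ and $\psi_{i,t}^\top Z\psi_{i,t}\le\beta$ for all $i,t$. Define
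$$Y_t(Z,w)(i,j)=\varphi_{i,t}^\top Z\psi_{j,t}+\sum_{J\in\mathcal P(t)}w_{ij,J}\qquad(i<j).$$
Distances to $K$ are taken in the maximum norm over the entries $i<j$.

> **Algorithm 1** (step size $\eta\le1/h$).
>
> 1. Set $Z_1=I/N$ and $w_1=0$.
> 2. In round $t$, predict a point $W_t\in K$ nearest to $Y_t(Z_t,w_t)$.
> 3. Take a mirror descent step on the domain, with regularizer $R(Z,w)=\operatorname{tr}(Z\log Z-Z)+\|w\|^2/2$ and loss
> $$\tilde\ell_t(Z,w)=-y_tY_t(Z,w)(i_t,j_t)+\operatorname{dist}(Y_t(Z,w),K).$$

The distance penalty is the device of Cutkosky & Orabona (2018). The forecaster of Theorem 6 runs copies of Algorithm 1 with $\eta=2^{-l}/h$ for $0\le l\le h$, and averages their predictions by exponential weights.

**Lemma 8.** *If $U_1^T$ has an $(\varepsilon,\tau)$-factorization with $\tau\ge1$, this forecaster satisfies $\mathcal R(U_1^T)\le2\varepsilon T+C\Lambda^{5/2}\sqrt{\tau T}$.*

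*Proof.* Let $Z^*$ be the Gram matrix of the vectors $p_i[J]$ and $q_i[J]$, and let $w^*_{ij,J}=e_{ij}[J]$. By (7), this point lies in the domain and $\operatorname{tr}Z^*+\|w^*\|^2\le h\tau$. Moreover,
$$\ell_t(W_t)\le\tilde\ell_t(Z_t,w_t),\qquad\tilde\ell_t(Z^*,w^*)\le\ell_t(U_t)+2\varepsilon .$$
The eigenvalues of $Z^*$ are at most $4\beta N$. So the Bregman divergence $D_R$ of $(Z^*,w^*)$ from the initial point is at most $1+h\tau\log(4\beta N^2)$.

We use the standard bound (GS, Lemmas 1 and 9). If the subgradients $(F_t,f_t)$ satisfy $\eta\|F_t\|_{\rm op}\le1$, the static regret is at most
$$D_R/\eta+\eta\sum_t\big(\langle Z_t,F_t^2\rangle+\|f_t\|^2/2\big).$$

The gradient of one entry of $Y_t$ is $(F,f)$, where $F=(\varphi\psi^\top+\psi\varphi^\top)/2$ and $\|f\|^2\le h$. Here $\varphi\perp\psi$ and $\|\varphi\|^2=\|\psi\|^2\le h$. Hence $\|F\|_{\rm op}\le h/2$ and $\langle Z_t,F^2\rangle\le h\beta/2$.

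A subgradient of $\tilde\ell_t$ combines such gradients with coefficients of absolute sum at most two. Since $F\mapsto\langle Z_t,F^2\rangle^{1/2}$ is a seminorm, we get $\|F_t\|_{\rm op}\le h$, $\langle Z_t,F_t^2\rangle\le2h\beta$ and $\|f_t\|^2\le4h$. Each copy therefore has regret at most
$$2\varepsilon T+C\big(\Lambda^2\tau/\eta+\eta\Lambda^3T\big).$$

If $\sqrt{\tau/(\Lambda T)}\le1/h$, some copy has a step size within a factor of two of this value, and the averaging adds only $C\sqrt{T\log(h+1)}$. Otherwise $T\le h^2\tau$, and the trivial bound $2T$ suffices. $\square$

### 4.2. Factorizing a drifting correlation matrix

**Lemma 9.** *Let $U_1^T\in K^T$ have path length at most $P$ in the row norm, and let $0<\varepsilon\le1$. Then it has factorizations with the following parameters:*

*(a) $\big(4\varepsilon,\ Ch^2(n+P/\varepsilon^2)\big)$;*

*(b) $\big(2\varepsilon,\ Ch^2(n+(n/\varepsilon)^{1/3}P)\big)$, provided that $\varepsilon\ge n^{-1/2}$;*

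*(c) $\big(0,\ Ch^2(n+\sqrt n\,P)\big)$.*

*If instead $U_t=U(\mu_t)$, the path length under $\Phi_D$ is at most $P$, $D\ge2$ and $0<\varepsilon\le1/D$, there is a factorization with parameters*

*(d) $\big(8\varepsilon,\ Ch^2(n+P/(D\varepsilon^2))\big)$.*

*Proof.* Choose $a_t(i)\ge0$ with
$$|U_t(i,j)-U_{t-1}(i,j)|\le a_t(i)+a_t(j),\qquad\sum_{t,i}a_t(i)\le2P .$$
In case (d) we make a particular choice. Write $\Phi_D(\mu_t)-\Phi_D(\mu_{t-1})$ as a nonnegative combination of neighbor differences with the least total weight. Let $a_t(i)$ be twice the weight of the pairs that differ in coordinate $i$.

The *drift* of $i$ on $[s,s']$ is $\sum_{t=s+1}^{s'}a_t(i)$. Summed over all vertices and dyadic intervals, the drifts total at most $2hP$. Fix $\delta\in(0,\varepsilon]$, to be chosen in each case.

*Reduction to blocks.* For each vertex, grow a tree from the root $[1,T]$ by halving every interval on which the vertex drifts by more than $\delta$. Let $N_I$ be the set of vertices whose tree contains $I$. Let $S_I\subseteq N_I$ be the set of those for which $I$ is a leaf. There are at most $2hP/\delta$ splits, so
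$$\sum_I|N_I|\le M:=n+4hP/\delta .$$

Given $i<j$ and $t$, descend through the intervals containing $t$ until one is a leaf for $i$ or $j$. This is the unique $I\ni t$ for which one of the two exclusive conditions
$$(i,j)\in N_I\times S_I,\qquad(j,i)\in(N_I\setminus S_I)\times S_I\tag{8}$$
holds. It is therefore enough to approximate $U_t(i,j)$, for $t\in I$ and $(i,j)\in N_I\times S_I$, by an expression $\langle p_i^I(t),q_j^I\rangle+e_{ij}^I(t)$.

To assemble these approximations, use two mutually orthogonal components for each $I$.

- In the first, $p_i$ equals $p_i^I$ for $i\in N_I$, and $q_j$ equals $q_j^I$ for $j\in S_I$.
- In the second, $p_i$ equals $q_i^I$ for $i\in S_I$, and $q_j$ equals $p_j^I$ for $j\in N_I\setminus S_I$.

All other values, including those at times outside $I$, are zero. Take $e_{ij}$ to be $e^I_{ij}$ or $e^I_{ji}$ according to (8). The block vectors below have squared norms at most $36h$. At most $2h$ components are nonzero at any time, so the bound $\beta$ is respected.

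*Pieces.* For each $I$ and $i\in N_I$, cut $I$ greedily from the left into maximal *pieces* on which $i$ drifts by at most $\varepsilon$. In total there are at most $M$ first pieces and at most $2hP/\varepsilon\le M$ later pieces. Both $p_i^I$ and $e_{ij}^I$ will be constant on each piece. By (6), the vectors then contribute at most $ChM$ to $\tau$.

Fix $I$ with $S_I\neq\emptyset$, and let $s$ be its first round. Let $B_t$ be the restriction of $U_t$ to $S_I\times S_I$. Put $V=B_s^{1/2}$ and $E_t=B_t-B_s$. The rows $V_j$ are unit vectors, and each entry of $E_t$ has total variation at most $2\delta$ on $I$.

For a piece of $i$ that starts at time $u$, let $r=(U_u(i,j))_{j\in S_I}$. Throughout the piece,
$$|U_t(i,j)-r_j|\le\varepsilon+\delta\le2\varepsilon .\tag{9}$$
Since $U_u$ is positive semidefinite and $U_u(i,i)=1$,
$$\langle z,r\rangle\le\sqrt{z^\top B_uz}\quad\text{for all }z.\tag{10}$$
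We represent $r$ using the following consequence of the separation theorem:

$(*)$ If $\langle z,r\rangle\le\|A^\top z\|_2+\gamma\|z\|_1$ for all $z$, then $\|r-A\alpha\|_\infty\le\gamma$ for some $\alpha$ with $\|\alpha\|_2\le1$.

*Case (a).* Take $\delta=\varepsilon^2$. The right side of (10) is at most $\|Vz\|_2+\sqrt{2\delta}\,\|z\|_1$. Obtain $\alpha$ from $(*)$, and set $p_i^I=\alpha$ on the piece, $q_j^I=V_j$ and $e^I_{ij}=0$. With (9), the error is at most $4\varepsilon$.

*Case (b).* Take $\delta=(\varepsilon/n)^{1/3}\le\varepsilon$ and $\kappa=n\delta^2$. The scalar inequality $x\le x^2/\kappa+\kappa$ gives $B_u\preceq V^2+E_u^2/\kappa+\kappa\,\mathrm{Id}$. By (10) and $(*)$ with $\gamma=0$,
$$r=V\alpha+\kappa^{-1/2}E_u\alpha'+\kappa^{1/2}\alpha''$$
for vectors $\alpha,\alpha',\alpha''$ of norm at most one. On a first piece $B_u=V^2$, so there we take $\alpha'=\alpha''=0$.

Set $E_{s-1}=0$. Partition $[s,u]$ into a family $\mathcal J$ of at most $h$ dyadic intervals, so that $E_u=\sum_{J\in\mathcal J}E[J]$. Let $E[J]_j$ denote the $j$th row of $E[J]$. With $J$ ranging over the dyadic subintervals of $I$, define on the piece
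$$p_i^I=\big(\alpha,\ (\mathbf 1\{J\in\mathcal J\}\,\alpha')_J\big),\qquad q_j^I=\big(V_j,\ (\kappa^{-1/2}E[J]_j)_J\big),\qquad e_{ij}^I=\kappa^{1/2}\alpha''_j .$$
These represent $r_j$ exactly, and $q_j^I$ does not depend on $i$ or on the piece.

Clearly $\|p_i^I\|^2\le1+h$. For each entry and each interval length, the absolute increments of $E$ sum to at most $2\delta$. Hence $\|q_j^I\|^2\le1+4hn\delta^2/\kappa=1+4h$.

Only the later pieces have nonzero scalars. By (6), these contribute at most $4\kappa\cdot2hP/\varepsilon=8hP/\delta$ to $\tau$. This proves (b).

*Case (c).* Apply (b) with $\varepsilon=n^{-1/2}$, and add the residual $U_t(i,j)-U_u(i,j)$ to $e_{ij}(t)$. For a fixed pair, the pieces in use partition $[1,T]$. The residual vanishes at the start of each piece and is bounded by $2\varepsilon$. Its total variation is therefore at most $2\sum_t(a_t(i)+a_t(j))$. By (5), the values of $Q$ for all the residuals sum to at most $16\varepsilon nP=16\sqrt n\,P$.

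*Case (d).* Let $b$ be the largest odd integer with $b\le D/2$, so that $b\ge D/5$. Take $\delta=b\varepsilon^2\le\varepsilon$. Define the even polynomial $H$ of degree $2b$ by
$$H(0)=H'(0)=0,\qquad H''(\omega)=\Big(\frac{\sin(b\arcsin\omega)}{b\,\omega}\Big)^2 .$$
On $[-1,1]$ we have $0\le H''(\omega)\le\min\{1,(b\omega)^{-2}\}$. It follows that
$$|H'|\le2/b,\qquad H(\omega)\le\min\{\omega^2/2,\ 2|\omega|/b\}.$$
Also $H''(\omega)\ge2/5$ for $|\omega|\le1/b$. By convexity,
$$|\omega|\le\gamma+\frac{5H(\omega)}{2\gamma}\qquad\text{for }0<\gamma\le1/b,\ |\omega|\le1 .\tag{11}$$

Let $z$ be supported on $S_I$ with $\|z\|_1=1$. Put $\omega=\langle z,x\rangle$ and $\sigma=\|Vz\|_2=(\mathbb E_{\mu_s}\omega^2)^{1/2}$. As a function of $x$, $H(\omega)$ has degree at most $D$, and flipping $x_j$ changes it by at most $4|z_j|/b$. Our choice of $a_t$ thus gives
$$\mathbb E_{\mu_u}H(\omega)\le\mathbb E_{\mu_s}H(\omega)+2\delta/b\le\min\{\sigma^2/2,\ 2\sigma/b\}+2\varepsilon^2 .$$
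Apply (11) with $\gamma=\min\{1/b,\max\{\varepsilon,\sigma\}\}$, which is at least $\varepsilon$. Considering $\sigma\le1/b$ and $\sigma>1/b$ separately, we obtain
$$\langle z,r\rangle=\mathbb E_{\mu_u}[x_i\,\omega]\le\mathbb E_{\mu_u}|\omega|\le6\sigma+6\varepsilon .$$
By homogeneity, $(*)$ applies with matrix $6V$ and error $6\varepsilon$. Set $p_i^I=6\alpha$, $q_j^I=V_j$ and $e_{ij}^I=0$. With (9), the error is at most $8\varepsilon$. $\square$

*Proof of Theorem 6.* Put $\rho=P/T$ and insert the factorizations of Lemma 9 into Lemma 8.

For (i), case (a) with $\varepsilon=\rho^{1/4}$ gives the first term of $g_n$, and case (c) gives the third. The second term is needed only when $n^{-3/2}\le\rho\le n^{-4/5}$. There we use (b) with $\varepsilon=n^{1/7}\rho^{3/7}\in[n^{-1/2},1]$, for which $(n/\varepsilon)^{1/3}P=\varepsilon^2T$.

For (ii), use (d) with $\varepsilon=(\rho/D)^{1/4}$. This is at most $1/D$ because $D^3\le1/\rho$.

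For (iii), take $p_i(t)=q_i(t)=x_{t,i}$ and $e_{ij}=0$. By (6), this is a $(0,8(n+k))$-factorization. $\square$

## 5. Conclusion

We determined, up to logarithmic factors, the best shifting bound for online max-cut that holds on a convex set and measures change by a norm in polynomial dimension. The row norm attains it and improves on the trace norm when changes are frequent. It can still exceed the minimax regret against moving cuts by a polynomial factor.

Theorem 4 is a lower bound against mixtures of cuts, and hence on path-length guarantees. It does not bound the regret of a particular algorithm against pure cuts, as Theorem 6(iii) illustrates. We leave open whether twisted mirror descent on $n\times n$ matrices attains the rate in Theorem 6(i), and what the best rate is in dimension $n^D$ outside the range of Corollary 7.

## References

R. P. Boas. *Entire Functions.* Academic Press, 1954.

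N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012.

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

A. György and Cs. Szepesvári. Shifting regret, mirror descent, and matrices. In *ICML*, 2016.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

M. Herbster, S. Pasteris, and M. Pontil. Predicting a switching sequence of graph labelings. *Journal of Machine Learning Research*, 16, 2015.

M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. In *NeurIPS*, 2020a.

M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020b.

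M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

A. Jacobsen and F. Orabona. An equivalence between static and dynamic regret minimization. In *NeurIPS*, 2024.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

S. Lu and L. Zhang. Adaptive and efficient algorithms for tracking the best expert. arXiv:1909.02187, 2019.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
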